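# Sharp Bounds for Linear Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study margin bounds for $m$ linear classifiers which share a linear preprocessor $T$. Let $\rho$ be the Hilbert-Schmidt norm of $T$ divided by the margin. The dimension-free bounds of Maurer and of Maurer and Pontil require a number of examples per task which is quadratic in $\rho$, even for infinitely many tasks. We show that order $\rho+\rho^2/m$ suffices for inputs in the unit ball. More precisely, the estimation error is governed by an explicit function of $\rho$, $m$ and the spectrum of the total covariance operator. The bound has no logarithmic factors, has a data-dependent version, and is asymptotically minimax optimal up to a universal constant for every covariance operator. We also prove a faster rate for classifiers with small margin error, and show that it is sharp, including its logarithms.

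**Keywords:** multi-task learning, margin bounds, Rademacher complexity, minimax rates

## 1. Introduction

When several learning tasks use one representation, the cost of estimating the representation is divided among them, while each task pays for its own classifier. Baxter (2000) and Ando and Zhang (2005) gave general bounds of this form. Maurer (2006) gave dimension-free bounds for linear representations. This paper determines both costs in Maurer's setting.

There are $m$ tasks $(X^l,Y^l)$, with inputs in a Hilbert space $H$ and labels in $\{-1,1\}$, and there are $n$ examples of each. The learner selects an operator $T$ and vectors $v^1,\dots,v^m$ of norm at most one. In task $l$ it predicts the sign of $f^l(x)=\langle Tx,v^l\rangle$. We write $\mathbf f=\mathbf v\circ T$, denote the task-averaged error by $\mathrm{er}(\mathbf f)$ and the empirical error at margin $\gamma$ by $\hat{\mathrm{er}}_\gamma(\mathbf f)$ (see Section 3), and put
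$$\rho=\|T\|_{HS}/\gamma .$$

A finite example indicates what to expect. Suppose that the inputs are $d$ orthonormal vectors, so that a task has $d$ labels to learn. A single labeling is realized with margin $1/\sqrt d$ by a projection of rank one, and then $d=\rho^2$. To realize all labelings with the same operator we use the projection of rank $d$, and then $d=\rho$. This suggests that a cost of $\rho^2$ arises only once, and that the cost which recurs in every task is $\rho$.

Known bounds do not show this effect. Let $C$ be the uncentered covariance operator of the uniform mixture of the input distributions. For $\|X^l\|\le1$, Theorem 1 of Maurer (2006) bounds $\mathrm{er}-\hat{\mathrm{er}}_\gamma$ by a confidence term plus
$$\frac{8\rho}{\sqrt n}\sqrt{\|C\|_{HS}+\frac1m}.\tag{1}$$
The strongest later estimate of this kind known to us follows from Maurer and Pontil (2013), who treat the larger class defined by a trace-norm constraint. It replaces (1) by a multiple of
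$$\frac{\rho}{\sqrt n}\sqrt{\|C\|_\infty+\frac{\ln(emn)}m}.\tag{2}$$
For $d$-dimensional representations, Maurer, Pontil and Romera-Paredes (2016) avoid the logarithm, but have $d/m$ as the second term under the root.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $C$, padded with zeros, and define
$$D(C,\rho)=\min_{k=0,1,2,\dots}\Big\{k+\rho^2\lambda_{k+1}+\frac{\rho^2}{m}\sum_{j>k}\lambda_j\Big\}.$$
Throughout, $c$ is a positive universal constant whose value may change, $\asymp$ means equality up to such constants, and $\delta\in(0,1)$. Our main result is the following.

**Theorem 1** *Suppose that $E\|X^l\|^2<\infty$ for all $l$. With probability at least $1-\delta$, for all Hilbert-Schmidt operators $T$, all $\mathbf v$ with $\|v^l\|\le1$ and all $\gamma>0$,*
$$\mathrm{er}(\mathbf v\circ T)\le\hat{\mathrm{er}}_\gamma(\mathbf v\circ T)+c\sqrt{\frac{D(C,\rho)+1/m}{n}}+\sqrt{\frac{\ln(1/\delta)}{2mn}} .$$

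If $\|X^l\|\le1$, then $\mathrm{tr}\,C\le1$, and $\lambda_{k+1}$ is bounded by $\|C\|_{HS}/\sqrt{k+1}$ and by $1/(k+1)$. The choices $k=0$, $k=\lfloor(\rho^2\|C\|_{HS})^{2/3}\rfloor$ and $k=\lfloor\rho\rfloor$ give
$$D(C,\rho)\le\min\Big\{\rho^2\|C\|_\infty,\ 2\big(\rho^2\|C\|_{HS}\big)^{2/3},\ 2\rho\Big\}+\frac{\rho^2}m .\tag{3}$$
The first entry removes the logarithm from (2). The second lowers the exponent of the task-specific term in (1). The third needs no knowledge of the distribution: with $m\ge\rho$ tasks, order $\rho$ examples per task give any fixed accuracy.

The full spectrum can give more. If $\lambda_j$ is proportional to $j^{-\alpha}$ with $\alpha>1$, then for $\rho\ge1$ the order of $D(C,\rho)$ is
$$\rho^{2/(\alpha+1)}+(\rho^2/m)^{1/\alpha},$$
whereas (1) and (2) need order $\rho^2$ examples for every $m$.

No better bound can be based on the covariance alone. For every $C$, every $m$ and every $\rho$ with $\rho^2\lambda_1\ge2$, the minimax excess error is of order $\sqrt{D(C,\rho)/n}$ for all large $n$. Theorem 13 proves this and also determines the minimax error for every finite $n$. A condition on $\rho^2\lambda_1$ is natural, since this quantity bounds the task-averaged mean square of $f^l(X^l)/\gamma$.

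The operator $C$ is unknown, but it can be replaced by the empirical covariance operator $\hat C$. The nonzero eigenvalues of $\hat C$ are those of the Gramian of all inputs, divided by $mn$.

**Theorem 2** *With probability at least $1-\delta$, for all $T$, $\mathbf v$, $\gamma$ as in Theorem 1 with $\rho\ge1$,*
$$\mathrm{er}(\mathbf v\circ T)\le\hat{\mathrm{er}}_\gamma(\mathbf v\circ T)+c\sqrt{\frac{D(\hat C,\rho)}{n}}+\sqrt{\frac{9\ln\big(2\log_2^2(8\rho)/\delta\big)}{2mn}} .$$

For small margin errors one can improve on the rate $1/\sqrt n$. For $\rho\ge1$ and $\varepsilon\in(0,1]$ let
$$K(\rho,\varepsilon)=\rho\min\Big\{\rho,\sqrt{\ln(e/\varepsilon)}\Big\}+\frac{\rho^2}{m}\ln(e/\varepsilon),\qquad \Delta(\varepsilon)=\frac{K(\rho,\varepsilon)}n+\frac{\ln(1/\delta)}{mn}.$$

**Theorem 3** *Suppose that $\|X^l\|\le1$ for all $l$. With probability at least $1-\delta$, for all $T$, $\mathbf v$, $\gamma$ as in Theorem 2, the errors of $\mathbf v\circ T$ satisfy $\mathrm{er}=0$ or*
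$$\mathrm{er}\le\hat{\mathrm{er}}_\gamma+c\sqrt{\mathrm{er}\cdot\Delta(\mathrm{er})}.\tag{4}$$
*On the same event, with $\varepsilon=\min\{1,\ \hat{\mathrm{er}}_\gamma+(\rho+\rho^2/m)/n\}$,*
$$\mathrm{er}\le\hat{\mathrm{er}}_\gamma+c\Big(\sqrt{\hat{\mathrm{er}}_\gamma\,\Delta(\varepsilon)}+\Delta(\varepsilon)\Big).\tag{5}$$

Theorem 15 shows that $K$ has the right order, including the square root on the first logarithm.

Two single-task results are close to ours. For $m=1$, $D(C,\rho)$ is essentially the margin-adapted dimension of Sabato, Srebro and Tishby (2013). We take from them the idea of treating a leading eigenspace by its dimension and the complement by its norm. Their bound contains a logarithm of the sample size, which Theorem 1 removes. For $m=1$, inequality (5) recovers the tight margin bound of Larsen and Schalburg (2025).

Other sharp multi-task rates concern different questions. Yousefi et al. (2018) bound the excess risk under a Bernstein condition, and Cai, Chakraborty and Kpotufe (2026) estimate a shared subspace in parametric models. We assume nothing about the labels. Unlike Maurer (2006) and Maurer and Pontil (2013), we do not compute our constants.

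Section 2 contains an inequality for Hilbert-Schmidt operators and random vectors. Section 3 gives definitions, standard tools and a chaining lemma. Section 4 estimates global and local Rademacher averages, and Section 5 derives the three theorems. Section 6 constructs examples which attain the bounds. Three auxiliary proofs and a table of notation are in the appendix.

## 2. Hilbert-Schmidt Operators and Random Vectors

The space $H$ is real and separable. We write $\|\cdot\|_\infty$ for the operator norm and $Q_x$ for the operator $z\mapsto\langle z,x\rangle x$. The covariance operator of a random vector $X$ is $E[Q_X]$, and its trace is $E\|X\|^2$.

The first lemma is a form of the little Grothendieck inequality (see Pisier, 2012). We include the usual Gaussian proof.

**Lemma 4** *For a Hilbert-Schmidt operator $T$ and $w_1,\dots,w_m\in H$,*
$$\sum_l\|Tw_l\|\le\sqrt{\pi/2}\,\|T\|_{HS}\sup_{\|u\|\le1}\sum_l|\langle u,w_l\rangle| .$$

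**Proof** Let $g$ be a standard Gaussian vector in the span of the $Tw_l$. Then $\|Tw_l\|=\sqrt{\pi/2}\,E|\langle T^*g,w_l\rangle|$. Sum over $l$, normalize $T^*g$, and use $E\|T^*g\|\le\|T\|_{HS}$. ■

The right side is a Lipschitz function of each inner product. We can therefore use scalar contraction in place of the matrix concentration which produces the logarithm in (2).

**Lemma 5** *Let $W_1,\dots,W_m$ be independent random vectors in $H$ with finite second moments, and let $S=\sum_lE[Q_{W_l}]$. Then*
$$E\sup_{\|T\|_{HS}\le\rho}\sum_l\|TW_l\|\le\rho\sqrt{\pi/2}\Big(\sqrt{m\|S\|_\infty}+2\sqrt{\mathrm{tr}\,S}\Big).$$

**Proof** For $\|u\|\le1$, the Cauchy-Schwarz inequality gives $\sum_lE|\langle u,W_l\rangle|\le\sqrt{m\|S\|_\infty}$. With independent uniform signs $\sigma_l$, symmetrization and contraction give
$$E\sup_{\|u\|\le1}\sum_l\big(|\langle u,W_l\rangle|-E|\langle u,W_l\rangle|\big)\le2E\sup_{\|u\|\le1}\sum_l\sigma_l|\langle u,W_l\rangle|\le2E\Big\|\sum_l\sigma_lW_l\Big\|\le2\sqrt{\mathrm{tr}\,S}.$$
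Now apply Lemma 4. ■

## 3. Multi-Task Problems and General Bounds

The sample consists of $N=mn$ independent pairs $(X_i^l,Y_i^l)$, with $(X_i^l,Y_i^l)$ distributed as $(X^l,Y^l)$. We have $C=m^{-1}\sum_lE[Q_{X^l}]$ and $\hat C=N^{-1}\sum_{l,i}Q_{X_i^l}$. Let $\phi(t)=\min\{1,(1-t)_+\}$ and
$$\mathrm{er}(\mathbf f)=\frac1m\sum_l\Pr\{Y^lf^l(X^l)\le0\},\qquad\hat{\mathrm{er}}_\gamma(\mathbf f)=\frac1N\sum_{l,i}\phi\big(Y_i^lf^l(X_i^l)/\gamma\big).$$
Define
$$\mathcal F_\rho=\{\mathbf v\circ T:\ \|T\|_{HS}\le\rho,\ \|v^l\|\le1\text{ for all }l\}.$$
Dividing $T$ by $\gamma$ reduces our theorems to statements about $\mathcal F_\rho$ at margin one. In the upper bounds we also replace $(X,Y)$ by $(YX,1)$, which changes neither errors nor covariances.

A *design* of size $N$ is a family $\mathbf x$ of points $x_1,\dots,x_N\in H$ with task indices $l_1,\dots,l_N\in\{1,\dots,m\}$. Here $N$ is arbitrary, and the tasks need not be equally represented. The empirical covariance of the design is $\hat C=N^{-1}\sum_iQ_{x_i}$, and
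$$\mathcal F(\mathbf x)=\{(f^{l_i}(x_i))_{i\le N}:\mathbf f\in\mathcal F\}\subseteq\mathbb R^N .$$
The training inputs form a random design $\mathbf X$. For $A\subseteq\mathbb R^N$ let
$$R(A)=E\sup_{a\in A}\langle\sigma,a\rangle,\qquad G(A)=E\sup_{a\in A}\langle g,a\rangle,$$
where $\sigma$ is a vector of independent uniform signs and $g$ is standard Gaussian. Real functions and scalar shifts act on vectors coordinatewise. A supremum of nonnegative numbers over the empty set is zero.

The next statement is Theorem 16 of Maurer (2006), applied to the loss $\phi$.

**Theorem 6** *For a fixed class $\mathcal F$, each of the following holds with probability at least $1-\delta$, simultaneously for all $\mathbf f\in\mathcal F$:*
$$\mathrm{er}(\mathbf f)\le\hat{\mathrm{er}}_1(\mathbf f)+\frac2N\,ER\big(\phi(\mathcal F(\mathbf X))\big)+\sqrt{\frac{\ln(1/\delta)}{2N}},$$
$$\mathrm{er}(\mathbf f)\le\hat{\mathrm{er}}_1(\mathbf f)+\frac2N\,R\big(\phi(\mathcal F(\mathbf X))\big)+\sqrt{\frac{9\ln(2/\delta)}{2N}}.$$

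We use four further standard facts.

**(a) Bounded differences** (McDiarmid, 1998). Suppose that $|a_i|\le\alpha_i$ for all $a\in A$, and let $Z$ be $\sup_A\langle\sigma,a\rangle$ or $\sup_A|\langle\sigma,a\rangle|$. Then $Z-EZ$ is subgaussian with variance parameter $\|\alpha\|^2$. Thus $\Pr\{Z>EZ+t\|\alpha\|\}\le e^{-t^2/2}$, and $M$ such variables with $\|\alpha\|\le s$ satisfy $E\max Z\le\max EZ+s\sqrt{2\ln M}$.

**(b) Linear thresholds.** If $V\subseteq\mathbb R^N$ is a subspace of dimension $k\ge1$ and $\alpha,b\in\mathbb R^N$, then
$$E\sup_{u\in V}\Big|\sum_i\sigma_i\alpha_i1\{u_i>b_i\}\Big|\le c\sqrt k\,\|\alpha\| .$$
Indeed, the sets $\{i:u_i>b_i\}$ form a class of VC dimension at most $k+1$. The claim is Dudley's entropy bound combined with the VC covering estimate for the probability weights $\alpha_i^2/\|\alpha\|^2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

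**(c) Majorizing measures** (Talagrand, 2014, Chapter 2). A finite set $A\subset\mathbb R^N$ has subsets $A_s$, $s\ge0$, with $|A_s|\le2^{2^s}$ and
$$\sup_{a\in A}\sum_{s\ge0}2^{s/2}\,\mathrm{dist}(a,A_s)\le c\,G(A).$$

**(d) Talagrand's inequality** (see Massart, 2000). Let $\xi_i$ be independent, not necessarily identically distributed. Let $Z=\sup_h|\sum_i(h(\xi_i)-Eh(\xi_i))|$, where $h$ runs over a separable class of $[0,1]$-valued functions with $\sum_i\mathrm{Var}\,h(\xi_i)\le w$. Then $Z\le c(EZ+\sqrt{wt}+t)$ with probability at least $1-e^{-t}$.

The usual next step is to remove $\phi$ by contraction. The resulting bound is proportional to $\rho$, because it ignores that $\phi$ is bounded. The following lemma uses boundedness along a subspace and the Lipschitz property elsewhere. Its use of (c) is modeled on the chain rule of Maurer (2016).

**Lemma 7** *Let $V\subseteq\mathbb R^N$ be a subspace of dimension $k$, and let $A\subset\mathbb R^N$ be bounded and nonempty. Then*
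$$R\big(\phi(V+A)\big)\le c\big(\sqrt{kN}+G(A)\big).$$

**Proof** For $k=0$, use contraction and $R(A)\le\sqrt{\pi/2}\,G(A)$. Let $k\ge1$. Since $\phi$ is Lipschitz, we may assume that $A$ is finite. For $a,b\in A$ put
$$Z_a=\sup_{u\in V}\langle\sigma,\phi(u+a)\rangle,\qquad Z_{a,b}=\sup_{u\in V}\langle\sigma,\phi(u+a)-\phi(u+b)\rangle .$$
The identity $\phi(t)=1-\int_0^11\{t>\theta\}\,d\theta$ and (b) give $EZ_a\le c\sqrt{kN}$. With $\phi'(t)=1\{t>1\}-1\{t>0\}$ we have
$$\phi(u_i+a_i)-\phi(u_i+b_i)=(a_i-b_i)\int_0^1\phi'\big(u_i+b_i+\theta(a_i-b_i)\big)\,d\theta .$$
Applying (b) twice for each $\theta$, with $\alpha=a-b$, gives $EZ_{a,b}\le c\sqrt k\,\|a-b\|$. Fact (a) applies to $Z_a$ with $\alpha_i=1$, and to $Z_{a,b}$ with $\alpha_i=|a_i-b_i|$.

Take the sets $A_s$ from (c), and let $s_0$ be the least integer with $2^{s_0}\ge k$. For $t\ge3$, except with probability $\sum_{s\ge s_0}2^{2^{s+1}}e^{-t^22^{s-1}}\le2e^{-t^2/4}$, we have
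$$Z_a\le(c+t)2^{s_0/2}\sqrt N\quad\text{for all }a\in A_{s_0},$$
$$Z_{a,b}\le(c+t)2^{s/2}\|a-b\|\quad\text{for all }s>s_0,\ a\in A_s,\ b\in A_{s-1}.$$
Let $\pi_sa$ be a point of $A_s$ nearest to $a$. It equals $a$ for large $s$. On the above event, all $u\in V$ and $a\in A$ satisfy
$$\langle\sigma,\phi(u+a)\rangle\le Z_{\pi_{s_0}a}+\sum_{s>s_0}Z_{\pi_sa,\pi_{s-1}a}\le c\,t\big(\sqrt{kN}+G(A)\big).$$
Integrating the tail bound completes the proof. ■

## 4. The Rademacher Complexity of the Margin Loss

We begin with the global estimate.

**Theorem 8** *For every design $\mathbf x$ of size $N$ and every $b\in\mathbb R$,*
$$R\big(\phi(\mathcal F_\rho(\mathbf x)+b)\big)\le c\sqrt{Nm\,D(\hat C,\rho)} .\tag{6}$$
*For the training sample,*
$$ER\big(\phi(\mathcal F_\rho(\mathbf X))\big)\le c\sqrt{Nm\,D(C,\rho)} .\tag{7}$$

**Proof** Let $P$ be an orthogonal projection of rank $k$, and let $\mathbf x'$ be the design with points $x_i'=x_i-Px_i$. Then $\mathcal F_\rho(\mathbf x)\subseteq V+\mathcal F_\rho(\mathbf x')$, where
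$$V=\{(\langle u^{l_i},Px_i\rangle)_{i\le N}:u^1,\dots,u^m\in H\}$$
has dimension at most $mk$. Put $W_l=\sum_{i:l_i=l}g_ix_i'$. Since $G$ is translation invariant, Lemma 7 gives
$$R\big(\phi(\mathcal F_\rho(\mathbf x)+b)\big)\le c\Big(\sqrt{mkN}+E_g\sup_{\|T\|_{HS}\le\rho}\sum_l\|TW_l\|\Big).\tag{8}$$

For (7), let $P$ project onto $k$ leading eigenvectors of $C$, and take the expectation of (8) at $\mathbf x=\mathbf X$. Under the joint law of $g$ and $\mathbf X$ the $W_l$ are independent, and $\sum_lE[Q_{W_l}]=N(I-P)C(I-P)$. By Lemma 5 the expectation is at most
$$c\sqrt{Nm}\,\Big(\sqrt k+\rho\sqrt{\lambda_{k+1}}+\rho\Big(\frac1m\sum_{j>k}\lambda_j\Big)^{1/2}\Big).$$
Minimizing over $k$ gives (7). For (6), use the eigenvectors of $\hat C$ and apply Lemma 5 with only $g$ random. ■

Lemma 5 alone gives a weaker bound with explicit constants. Contraction and the choice $W_l=\sum_i\sigma_i^lX_i^l$ bound the complexity term in the first inequality of Theorem 6 by $\rho\sqrt{2\pi/n}\,\big(\sqrt{\lambda_1}+2\sqrt{\mathrm{tr}\,C/m}\big)$.

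We turn to classifiers with small empirical loss. For the rest of this section, $\mathbf x$ is a design of size $N$ in the unit ball, $\rho\ge1$ and $\varepsilon\in(0,1]$. The function $K$ is nonincreasing in $\varepsilon$, and for $s,t\ge1$ it satisfies
$$K(\rho,\varepsilon)\ge\rho+\rho^2/m,\qquad K(t\rho,\varepsilon/s)\le t^2(1+\ln s)\,K(\rho,\varepsilon).\tag{9}$$

**Definition 9** *Two vectors $a,b\in\mathbb R^N$ are $(\theta,\varepsilon)$-close if $|a_i-b_i|>\theta$ for at most $\varepsilon N$ indices. A $(\theta,\varepsilon)$-cover of $A$ is a set which contains a $(\theta,\varepsilon)$-close vector for every member of $A$.*

**Lemma 10** *The set $\mathcal F_\rho(\mathbf x)$ has a $(1,\varepsilon)$-cover $\mathcal N$ with $\ln|\mathcal N|\le c\,mK(\rho,\varepsilon)$.*

The proof is in the appendix. Inserting these covers into an entropy integral would lose a logarithm. We use them only to locate the indices at which the loss is nonzero, and bound the loss there by Theorem 8.

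**Lemma 11** *Let $b\in\mathbb R$ and $A=\mathcal F_\rho(\mathbf x)+b$. Let $A_\varepsilon$ consist of those $a\in A$ which have $a_i<2$ for at most $\varepsilon N$ indices. Then*
$$E\sup_{a\in A_\varepsilon}|\langle\sigma,\phi(a)\rangle|\le c\sqrt{\varepsilon Nm\,K(\rho,\varepsilon)} .$$

**Proof** Write $K=K(\rho,\varepsilon)$. For $j\ge0$ put $\theta_j=1+2^{-j}$ and $\varepsilon_j=16^{-j}\varepsilon$. By Lemma 10, rescaling and (9), the set $A$ has a $(2^{-j-2},\varepsilon_j)$-cover $\mathcal N_j$ with $\ln|\mathcal N_j|\le c\,4^j(j+1)mK$.

For $a\in A_\varepsilon$ choose a close vector $a^j\in\mathcal N_j$. Let $B_j$ be the set of indices with $|a_i-a^j_i|>2^{-j-2}$, and let $I_j=\{i:a_i^j<\theta_j-2^{-j-2}\}$. For $i\notin B_j$,
$$a_i<\theta_{j+1}\ \Longrightarrow\ i\in I_j\ \Longrightarrow\ a_i<\theta_j .\tag{10}$$
Put $J_j=I_j\setminus\bigcup_{s<j}I_s$. By (10), $|J_0|\le2\varepsilon N$, and $J_j\subseteq B_j\cup B_{j-1}$ for $j\ge1$. Thus $|J_j|\le17\varepsilon_jN$ for all $j$. Since $B_j$ is empty for large $j$, (10) also shows that the disjoint sets $J_j$ cover the support $\{i:a_i<1\}$ of $\phi(a)$.

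Let $\mathcal J_j$ be the family of all sets $J_j$ obtained as $a$ varies over $A_\varepsilon$. Each is determined by $a^0,\dots,a^j$, so $\ln|\mathcal J_j|\le c\,4^j(j+1)mK$. With $Z_J=\sup_{a\in A}|\sum_{i\in J}\sigma_i\phi(a_i)|$ we have
$$\sup_{a\in A_\varepsilon}|\langle\sigma,\phi(a)\rangle|\le\sum_{j\ge0}\max_{J\in\mathcal J_j}Z_J .$$
Any set $U$ with a member $u_0$ satisfies $E\sup_{u\in U}|\langle\sigma,u\rangle|\le2R(U)+\|u_0\|$. So (6), applied to the subdesign indexed by $J$, gives $EZ_J\le c\sqrt{|J|mK}$ in view of (3) and (9). By (a),
$$E\max_{J\in\mathcal J_j}Z_J\le c\sqrt{\varepsilon_jN\,4^j(j+1)mK}=c\,2^{-j}\sqrt{j+1}\,\sqrt{\varepsilon NmK}.$$
Summing over $j$ gives the result. ■

Lemma 11 restricts the margins up to 2, while $\phi$ only sees those up to 1. To close this gap we use a loss which vanishes more gradually, in the spirit of the smooth losses of Srebro, Sridharan and Tewari (2010). Let $t_j=1-2^{-j}$ and
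$$\psi(t)=\sum_{j\ge0}15\cdot16^{-j-1}\,\phi\big(2^{j+2}(t-t_j)\big).$$
Then $\psi=1$ on $(-\infty,0]$ and $\psi=0$ on $[1,\infty)$. On $[0,\frac12]$ we have $\psi(t)=\max\{1-\frac{15}4t,\frac1{16}\}$. On $[t_j,t_{j+1}]$ with $j\ge1$ we have $\psi(t)\le16^{-j}\le1-t$. Hence
$$1\{t\le0\}\le\psi(t)\le\phi(t).\tag{11}$$

**Theorem 12** *We have*
$$E\sup\Big\{|\langle\sigma,\psi(a)\rangle|:\ a\in\mathcal F_\rho(\mathbf x),\ \sum_i\psi(a_i)\le\varepsilon N\Big\}\le c\sqrt{\varepsilon Nm\,K(\rho,\varepsilon)} .$$

**Proof** If $2^{j+2}(a_i-t_j)<2$, then $a_i<t_{j+1}$, and so $\psi(a_i)\ge16^{-j-1}$. For the vectors under consideration this happens at no more than $16^{j+1}\varepsilon N$ indices. Apply Lemma 11 to the $j$-th term of $\psi$, with parameters $2^{j+2}\rho$ and $\min\{1,16^{j+1}\varepsilon\}$. By (9), this term contributes at most
$$c\,16^{-j}\sqrt{16^j\varepsilon N\cdot4^jmK(\rho,\varepsilon)}=c\,2^{-j}\sqrt{\varepsilon NmK(\rho,\varepsilon)} .$$
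Sum over $j$. ■

## 5. Bounds for Linear Multi-Task Learning

It remains to pass to high-probability statements which are uniform in $\rho$.

**Proof of Theorem 1** For $j\ge0$, let $\mathcal F^{(j)}$ be the union of the nested classes $\mathcal F_\rho$ with $mD(C,\rho)\le2^j$. By (7) and monotone convergence, $ER(\phi(\mathcal F^{(j)}(\mathbf X)))\le c\sqrt{2^jN}$. Apply the first inequality of Theorem 6 to $\mathcal F^{(j)}$ with confidence parameter $2^{-j-1}\delta$. With probability at least $1-\delta$, for all $j$ and all $\mathbf f\in\mathcal F^{(j)}$,
$$\mathrm{er}(\mathbf f)\le\hat{\mathrm{er}}_1(\mathbf f)+c\sqrt{\frac{2^j}N}+\sqrt{\frac{\ln(1/\delta)}{2N}} .$$
For a given $\rho$, the least admissible $j$ has $2^j\le2mD(C,\rho)+1$. ■

**Proof of Theorem 2** Apply the second inequality of Theorem 6 and (6) to the classes $\mathcal F_{2^j}$, $j\ge0$, with confidence parameters $\delta/(j+2)^2$. For a given $\rho\ge1$ take $j=\lceil\log_2\rho\rceil$. Then $D(\hat C,2^j)\le4D(\hat C,\rho)$ and $j+2\le\log_2(8\rho)$. ■

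**Proof of Theorem 3** We localize in the standard way (see Bartlett, Bousquet and Mendelson, 2005). Let
$$\hat L(\mathbf f)=\frac1N\sum_{l,i}\psi(f^l(X_i^l)),\qquad L(\mathbf f)=E\hat L(\mathbf f).$$
Fix $\rho\ge1$ and $\varepsilon\in(0,1]$, write $K=K(\rho,\varepsilon)$, and put
$$Z=\sup\{N|L(\mathbf f)-\hat L(\mathbf f)|:\ \mathbf f\in\mathcal F_\rho,\ L(\mathbf f)\le\varepsilon\}.$$
Every $\mathbf f$ in this supremum has $\hat L(\mathbf f)\le\min\{1,\varepsilon+Z/N\}$. We symmetrize and apply Theorem 12 conditionally on the sample. Since $K$ is nonincreasing in its second argument, this gives
$$EZ\le cE\sqrt{(\varepsilon N+Z)mK}\le c\sqrt{(\varepsilon N+EZ)mK}.$$
Hence $EZ\le c(\sqrt{\varepsilon NmK}+mK)$. By (d) with $w=\varepsilon N$, with probability at least $1-e^{-t}$,
$$Z\le c\Big(\sqrt{\varepsilon N(mK+t)}+mK+t\Big).$$

Use this for $\rho=2^a$, $\varepsilon=2^{-b}$ and $t=\ln(1/\delta)+a+b+1$, for all integers $a,b\ge0$. The failure probabilities sum to less than $\delta$. Moreover $a+b+1\le c\,mK$, because $mK\ge\rho^2\ln(e/\varepsilon)$.

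Now let $\rho\ge1$ be arbitrary, let $\mathbf f\in\mathcal F_\rho$ have positive error, and put $p=L(\mathbf f)$. Rounding $\rho$ and $p$ up to powers of two, we get
$$p-\hat L(\mathbf f)\le c\big(\sqrt{p\Delta(p)}+\Delta(p)\big).$$
The left side is at most $p$, so the last summand can be absorbed into the constant. Thus
$$\hat L(\mathbf f)\ge p\Big(1-c\sqrt{\Delta(p)/p}\Big)_+ .$$
The right side is nondecreasing in $p$. By (11), $p\ge\mathrm{er}(\mathbf f)$ and $\hat L(\mathbf f)\le\hat{\mathrm{er}}_1(\mathbf f)$. This proves (4).

Finally let $\varepsilon$ be as in (5). If $\mathrm{er}\le\varepsilon$, then (5) follows from the first inequality in (9). Otherwise $\Delta(\mathrm{er})\le\Delta(\varepsilon)$, and (5) follows by solving (4) as a quadratic inequality in $\sqrt{\mathrm{er}}$. ■

## 6. Examples Attaining the Bounds

All our examples use one observation. If $w^1,\dots,w^m$ have norm at most $\beta$ and lie in a space of dimension $d$, then
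$$(\langle w^l,\cdot\rangle)_{l\le m}\in\mathcal F_{\beta\sqrt d}.\tag{12}$$
To see this, take $v^l=w^l/\beta$, and let $T$ be $\beta$ times the projection onto that space. In particular, the lower bounds need only symmetric preprocessors.

Let
$$\mathrm{er}^*_\rho=\inf_{\mathbf f\in\mathcal F_\rho}\frac1m\sum_l\Pr\{Y^lf^l(X^l)<1\},\qquad \mathcal E=\inf_{\hat{\mathbf h}}\ \sup\ \big(E\,\mathrm{er}(\hat{\mathbf h})-\mathrm{er}^*_\rho\big).$$
The supremum is over all multi-task problems with total covariance $C$. The infimum is over all learning algorithms, which may know $C$ and may return arbitrary $\{-1,1\}$-valued classifiers. Minimization of $\hat{\mathrm{er}}_1$ over $\mathcal F_\rho$ is one such algorithm. So $\mathcal E$ is a lower bound on the worst-case value of $E\sup_{\mathcal F_\rho}(\mathrm{er}-\hat{\mathrm{er}}_1)$.

Write $C_J$ for the operator obtained from $C$ by setting $\lambda_j=0$ for $j>J$.

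**Theorem 13** *Let $C$ be a nonnegative trace-class operator, and let $\rho^2\lambda_1\ge2$.*

*(i) For all $m$ and $n$,*
$$\mathcal E\asymp\min\Big\{1,\ \inf_{J\le\infty}\Big(\sqrt{D(C_J,\rho)/n}+\rho^2\lambda_{J+1}\Big)\Big\}.$$

*(ii) For all $n\ge n_0(C,\rho,m)$ we have $\mathcal E\asymp\sqrt{D(C,\rho)/n}$.*

*(iii) Suppose that $\mathrm{tr}\,C\le1$, and that either $m\ge\rho^2$ or $C$ has no eigenvalue in $(0,\rho^{-2})$. Then $\mathcal E\asymp\min\{1,\sqrt{D(C,\rho)/n}\}$ for all $n$. This remains true if only problems with $\|X^l\|\le1$ are admitted.*

The lower bounds use Assouad's method in the following form, proved in the appendix.

**Lemma 14** *Fix the input distributions and a finite partition of $\{1,\dots,m\}\times H$ into cells $a$, with masses $p_a=m^{-1}\sum_l\Pr\{(l,X^l)\in a\}>0$. Suppose that for every sign vector $s$ there is $\mathbf f\in\mathcal F_\rho$ with $f^l(X^l)=s_a$ almost surely on each cell $a$. Then for every algorithm there are label distributions with*
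$$E\,\mathrm{er}(\hat{\mathbf h})-\mathrm{er}^*_\rho\ge\frac1{16}\sum_a\min\Big\{p_a,\sqrt{p_a/N}\Big\}.$$

**Proof of Theorem 13** *Upper bounds.* Let $e_j$ be orthonormal eigenvectors of $C$, and let $P$ project onto the first $J$ of them. For $\mathbf f=\mathbf v\circ T\in\mathcal F_\rho$,
$$\phi\big(2yf^l(Px)\big)\le1\{yf^l(x)<1\}+4f^l(x-Px)^2 .$$
The task-averaged expectation of the last term is at most $4\,\mathrm{tr}(T(C-C_J)T^*)\le4\rho^2\lambda_{J+1}$. Let the learner project all inputs by $P$ and minimize $\hat{\mathrm{er}}_1$ over $\mathcal F_{2\rho}$, to arbitrary accuracy. Symmetrization and (7) bound its expected excess error by $c\sqrt{D(C_J,\rho)/n}+4\rho^2\lambda_{J+1}$. This proves the upper bound in (i). The case $J=\infty$ gives those in (ii) and (iii).

*Decomposition of $D$.* Define
$$j_0=|\{j:\rho^2\lambda_j\ge1\}|,\qquad\tau_J=\sum_{j_0<j\le J}\lambda_j,\qquad r_j=\min\{m,\lfloor\rho^2\lambda_j\rfloor\},$$
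$$d_1=\max\{j:j\le\rho^2\lambda_j\},\qquad d_2=\Big\lfloor\frac1m\sum_jr_j\Big\rfloor,\qquad d=\max\{d_1,d_2\}\ge1 .$$
Let $k$ be the larger of $d_1$ and $|\{j:\rho^2\lambda_j\ge m\}|$. Then $k\le d$ and $\rho^2\lambda_{k+1}<d_1+1$. Also $\rho^2\lambda_j\le2r_j$ for $k<j\le j_0$. So for $j_0\le J\le\infty$,
$$D(C_J,\rho)\le d+(d_1+1)+2(d_2+1)+\frac{\rho^2\tau_J}m\le7d+\frac{\rho^2\tau_J}m.\tag{13}$$

*The large eigenvalues.* Let $q$ be a power of two, and let $U$ be a $q\times q$ Hadamard matrix. Suppose that we have nonnegative operators $C^l=\sum_j\lambda_j^lQ_{e_j}$ with average $C$, all of the same trace. Suppose also that each task has a set $I_l$ of $q$ indices on which $\lambda_j^l\ge\alpha$, where $\min\{m,|\bigcup_lI_l|\}\le\alpha\rho^2$. Index the columns of $U$ by $I_l$ and put
$$X^l=\sum_{j\in I_l}\sqrt{\lambda_j^l}\,U_{aj}e_j+\sum_{j\notin I_l}\sqrt{\lambda_j^l}\,\xi_je_j,$$
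where $a$ is a uniformly chosen row and the $\xi_j$ are independent uniform signs. Then $X^l$ has covariance $C^l$, and $\|X^l\|^2=\mathrm{tr}\,C$.

The input determines $a$, so the pairs $(l,a)$ define $mq$ cells of equal mass. Given $s^l\in\{-1,1\}^q$, the vector
$$w^l=\frac1q\sum_{j\in I_l}(\lambda_j^l)^{-1/2}(U^\top s^l)_j\,e_j$$
satisfies $\langle w^l,X^l\rangle=s^l_a$ and $\|w^l\|^2\le1/\alpha$. The $w^l$ span a space of dimension at most $\alpha\rho^2$. By (12) and Lemma 14, $\mathcal E\ge\frac1{16}\min\{1,\sqrt{q/n}\}$.

We use this construction twice. First take $q\in(d_1/2,d_1]$, $C^l=C$, $I_l=\{1,\dots,q\}$ and $\alpha=\lambda_{d_1}$.

Second, if $d_2\ge1$, take $q\in(d_2/2,d_2]$ and $\alpha=m/\rho^2$. Form a list in which each index $j$ appears $r_j$ times consecutively, and deal its first $mq$ entries cyclically to the tasks. As $r_j\le m$, task $l$ receives a set $I_l$ of $q$ distinct indices. Let $P_l$ be the corresponding coordinate projection, and put
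$$C^l=C-\frac\alpha m\sum_{l'}P_{l'}+\alpha P_l .$$
The subtracted operator has $j$-th eigenvalue at most $r_j/\rho^2\le\lambda_j$, so these operators have the required properties. The two cases together give
$$\mathcal E\ge c\min\{1,\sqrt{d/n}\}.\tag{14}$$
Under the hypotheses of (iii), the inputs just constructed lie in the unit ball, and $\rho^2\tau_\infty/m\le1$. So (13) and (14) prove (iii).

*The small eigenvalues.* If $\lambda_{j_0+1}=0$, put $J=j_0$. Otherwise let $J\ge j_0$ be the largest integer with $\tau_J\le N\rho^2\lambda_J^2$. Maximality and $\rho^2\lambda_{J+1}<1$ give
$$\rho^2\lambda_{J+1}\le\sqrt{(\rho^2\tau_J+1)/N},\tag{15}$$
which is trivially true in the first case as well.

Suppose that $J>j_0$. For $j_0<j\le J$ put $p_j=\rho^2\lambda_j^2/(2\tau_J)$. These numbers are at least $1/(2N)$, and their sum is at most $1/2$. Let $p_1$ be the remaining mass, and let $I=\{1,j_0+1,\dots,J\}$. In every task, choose $j\in I$ with probability $p_j$ and set
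$$X=\sqrt{\lambda_j/p_j}\,e_j+\sum_{i\notin I}\sqrt{\lambda_i}\,\xi_ie_i .$$
The covariance is $C$. The values of $j$ define cells common to all tasks. Signs $s_j$ are realized by $w=\sum_{j\in I}s_j\sqrt{p_j/\lambda_j}\,e_j$, which has $\|w\|^2\le1/\lambda_1+\rho^2/2\le\rho^2$. By (12) and Lemma 14,
$$\mathcal E\ge\frac1{16}\sum_{j_0<j\le J}\sqrt{\frac{p_j}{2N}}=\frac\rho{32}\sqrt{\frac{\tau_J}N}.\tag{16}$$
For $J=j_0$, inequality (16) follows from (14).

By (13) and (15),
$$\sqrt{D(C_J,\rho)/n}+\rho^2\lambda_{J+1}\le4\sqrt{d/n}+2\rho\sqrt{\tau_J/N},$$
so (14) and (16) prove (i). For large $n$ we have $d\le n$ and $\tau_J\ge\tau_\infty/2$. Then (14), (16) and the case $J=\infty$ of (13) prove (ii). ■

Take $C$ to have the $d$-fold eigenvalue $1/d$, first with $d=\lfloor\rho\rfloor$ and then with $d=\lfloor\rho^2/2\rfloor$. For $\rho\ge2$, part (iii) shows that both terms of $\rho+\rho^2/m$ are needed for inputs in the unit ball. The construction for the small eigenvalues can leave the unit ball. Outside the cases in (iii), we therefore do not claim optimality when the covariance and the bound $\|X^l\|\le1$ are prescribed together.

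Our last example shows that (4) is sharp at every error level. For one task, the corresponding lower bound is due to Grønlund, Kamma and Larsen (2020).

**Theorem 15** *Let $H$ be infinite dimensional, $\rho\ge32$ and $\varepsilon\in(0,1/2]$. For all $m$ and $n$ there are a problem with $\|X^l\|\le1$ and a sample-dependent $\mathbf f\in\mathcal F_\rho$ such that $\mathrm{er}(\mathbf f)=\varepsilon$ and*
$$E\big[\mathrm{er}(\mathbf f)-\hat{\mathrm{er}}_1(\mathbf f)\big]\ge c\min\Big\{\varepsilon,\sqrt{\varepsilon K(\rho,\varepsilon)/n}\Big\}.$$

We need an occupancy estimate, also proved in the appendix.

**Lemma 16** *Let $N_1,\dots,N_q$, with $q\ge2$, count the occurrences of $q$ disjoint, equally likely events in an iid sample, and let $\mu=EN_1$. Then $\mu-E\min_aN_a\ge c\min\{\mu,\sqrt{\mu\ln q}\}$.*

**Proof of Theorem 15** Let $s\ge1$ and $2\le q\le1/\varepsilon$ be integers. In dimension $\lceil16\ln q\rceil$ there are $q$ unit vectors with pairwise inner products at most $1/2$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Take $s$ mutually orthogonal copies $(z_{b,a})_{a\le q}$, $b=1,\dots,s$, of this system, and a unit vector $e_0$ orthogonal to all of them. These vectors span a space of dimension at most $20s\ln q$.

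All tasks have the same distribution, and all labels are $+1$. Each point $x_{b,a}=(e_0+z_{b,a})/\sqrt2$ has probability $\varepsilon/s$. The remaining mass is at $e_0/\sqrt2$. For any selection $a(1),\dots,a(s)$, the vector
$$w=\sqrt2\Big(3e_0-4\sum_bz_{b,a(b)}\Big)$$
has $\|w\|^2\le50s$. Its inner product is $-1$ with the selected points and at least $1$ with all other points. So its error is $\varepsilon$.

Given $\nu$ examples, select for each $b$ a point which occurs least often. By Lemma 16 with $\mu=\nu\varepsilon/s$, the expected difference between the error and the empirical margin error on these examples is at least
$$c\min\Big\{\varepsilon,\sqrt{\varepsilon s\ln q/\nu}\Big\}.\tag{17}$$

First take $s=\lfloor\rho^2/50\rfloor$ and $q=\lfloor1/\varepsilon\rfloor$, and make one selection for all tasks from the pooled sample, so that $\nu=mn$. The resulting $\mathbf f$ is in $\mathcal F_\rho$ by (12) with $d=1$, and $s\ln q\ge c\rho^2\ln(e/\varepsilon)$.

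Next take
$$q=\big\lfloor\min\{1/\varepsilon,e^{\rho^2/1000}\}\big\rfloor\ge2,\qquad s=\big\lfloor\rho/\sqrt{1000\ln q}\big\rfloor\ge1,$$
and make a separate selection in each task, so that $\nu=n$. Since $50s\cdot20s\ln q\le\rho^2$, (12) again gives $\mathbf f\in\mathcal F_\rho$. This time $s\ln q\ge c\rho\min\{\rho,\sqrt{\ln(e/\varepsilon)}\}$.

In at least one of the two cases $s\ln q/\nu\ge cK(\rho,\varepsilon)/n$, and (17) gives the result. ■

## Appendix

The proof of Lemma 10 combines random projection and random rounding, as used for margin bounds by Grønlund, Kamma and Larsen (2020), following Alon and Klartag (2017). Here we project only the small singular directions of $T$, and adapt the rounding grid to the decay of the singular values. The last step is Talagrand's argument for the dual Sudakov inequality (see Ledoux and Talagrand, 1991, Section 3.3).

**Proof of Lemma 10** By rescaling and (9), it is enough to construct a $(c,c\varepsilon)$-cover. Put $\ell=\ln(e/\varepsilon)$ and $r=\lceil\rho\min\{\rho,\sqrt\ell\}\rceil$. If $\ell\ge\rho^2$, then $r\ge\rho^2$. Otherwise $r\ge\rho\sqrt\ell\ge\ell$. Fix $\mathbf v\circ T\in\mathcal F_\rho$.

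*Step 1: reduction to $2r$ features.* Restrict $T$ to the span of the design and use its singular value decomposition. We may then assume that $Tx=(s_j\langle u_j,x\rangle)_j$, with finitely many orthonormal $u_j$ and $0\le s_j\le\rho/\sqrt j$. Split $T=(T',T'')$ and $v^l=(v'^l,v''^l)$ after the $r$-th coordinate, padding with zeros if necessary. Then $\|T''x_i\|\le\rho/\sqrt r$.

If $\ell\ge\rho^2$, discard $T''$. This changes each value by at most one.

Otherwise let $A$ be a matrix with $r$ rows and independent centered Gaussian entries of variance $1/r$. Since $1\le\ell\le r$, Bernstein's inequality for sums of products of Gaussian variables gives a universal $c_0$ such that, for fixed $a$ and $b$,
$$\Pr\Big\{|\langle Aa,Ab\rangle-\langle a,b\rangle|>c_0\|a\|\|b\|\sqrt{\ell/r}\Big\}\le e^{-\ell}.$$
Call $i$ bad if this event occurs for the pair $(T''x_i,v''^{l_i})$ or for the pair $(v''^{l_i},v''^{l_i})$. The expected number of bad indices is at most $\varepsilon N$. Also $\tilde T=(T',AT'')$ satisfies $E\|\tilde T\|_{HS}^2\le\rho^2$. By Markov's inequality, some $A$ gives at most $2\varepsilon N$ bad indices and $\|\tilde T\|_{HS}\le2\rho$.

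Put $\tilde v^l=(v'^l,Av''^l)$, and replace this vector by zero if its squared norm exceeds $1+c_0$. The replacement affects only bad indices. At every other index the value has changed by at most $c_0\rho\sqrt\ell/r\le c_0$.

In both cases we obtain $\tilde T:H\to\mathbb R^{2r}$ with $\|\tilde T\|_{HS}\le2\rho$, and vectors $\tilde v^l$ of norm at most $c$, whose values on the design are $(c,2\varepsilon)$-close to the original ones.

*Step 2: rounding the task vectors.* Rotate $\mathbb R^{2r}$ so that $\tilde Tx=(\tilde s_j\langle\tilde u_j,x\rangle)_{j\le2r}$, where $0\le\tilde s_j\le2\rho/\sqrt j$ and the nonzero $\tilde u_j$ are orthonormal. Round the $j$-th coordinate of each $\tilde v^l$, independently and without bias, to an adjacent multiple of $\eta_j=\sqrt j/r$.

The change of the $i$-th value is a sum of independent centered terms bounded by $(2\rho/r)|\langle\tilde u_j,x_i\rangle|$. If $\ell\ge\rho^2$, its absolute value is at most $(2\rho/r)\sqrt{2r}\le3$. Otherwise Hoeffding's inequality bounds it by $c\rho\sqrt\ell/r\le c$, except with probability $\varepsilon$. So some rounding gives values which are $(c,\varepsilon)$-close to those of Step 1.

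Since $\sum_j\eta_j^2\le3$, the rounded vectors have norm at most a universal constant $c_1$. They belong to the lattice $\prod_j\eta_j\mathbb Z$, which does not depend on $T$ or $\mathbf v$. A cell of this lattice has volume $\sqrt{(2r)!}/r^{2r}\ge(2/(er))^r$. The cells of the relevant lattice points lie in a ball of radius $c_1+\sqrt3$, whose volume is at most $(c/r)^r$. Hence there are at most $e^{cr}$ possible rounded vectors, and at most $e^{crm}$ possible $m$-tuples.

*Step 3: covering the operators.* Fix one such tuple $(\bar v^l)$. The values now have the form $\langle S,z_i\rangle_{HS}$ with $\|S\|_{HS}\le2\rho$, where $z_i$ is the operator $x\mapsto\langle x_i,x\rangle\bar v^{l_i}$ and $\|z_i\|_{HS}\le c_1$. We may work in the Euclidean space spanned by the $z_i$.

Let $B$ be the symmetric set of those $S$ whose values are $(\sqrt2c_1,2\varepsilon)$-close to zero. Let $\Gamma$ be a centered Gaussian vector with covariance $I/\ell$. Then $\Pr\{|\langle\Gamma,z_i\rangle|>\sqrt2c_1\}\le2e^{-\ell}\le\varepsilon$, so $\Pr\{\Gamma\in B\}\ge1/2$. By the symmetry of $B$, for $\|S\|_{HS}\le2\rho$,
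$$\Pr\{\Gamma\in S+B\}=e^{-\ell\|S\|_{HS}^2/2}\,E\big[1_B(\Gamma)\cosh(\ell\langle S,\Gamma\rangle)\big]\ge\tfrac12e^{-2\rho^2\ell}.$$
A maximal family of such $S$ with pairwise disjoint translates $S+B$ therefore has at most $2e^{2\rho^2\ell}$ members. By maximality, their values form a $(2\sqrt2c_1,4\varepsilon)$-cover for the fixed tuple.

The union of these covers over all tuples is a $(c,c\varepsilon)$-cover of $\mathcal F_\rho(\mathbf x)$. The logarithm of its size is at most $c(rm+\rho^2\ell)\le c\,mK(\rho,\varepsilon)$. ■

**Proof of Lemma 14** Put $\beta_a=\frac14\min\{1,(Np_a)^{-1/2}\}$. Given $s$, let the label in cell $a$ be $s_a$ with probability $(1+\beta_a)/2$. By hypothesis, $\mathrm{er}^*_\rho$ equals the Bayes error. The excess error of a classifier is $\sum_ap_a\beta_a\pi_a$, where $\pi_a$ is its conditional probability of predicting $-s_a$ in cell $a$.

If two sign vectors differ only at $a$, the Kullback-Leibler divergence between their sample distributions is
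$$Np_a\beta_a\ln\frac{1+\beta_a}{1-\beta_a}\le4Np_a\beta_a^2\le\frac14 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. So the average of $E\pi_a$ over all $s$ is at least $1/4$. Summing over $a$ shows that some $s$ has the asserted excess error. ■

**Proof of Lemma 16** The variable $W=N_1-N_2$ has $EW^2=2\mu$ and $EW^4\le2\mu+12\mu^2$. By Hölder's inequality,
$$\mu-E\min_aN_a\ge\frac12E|W|\ge\frac{(EW^2)^{3/2}}{2(EW^4)^{1/2}}\ge\frac{\mu}{\sqrt{1+6\mu}} .$$
This settles the cases $\mu\le12$ and $\ln q\le54$.

Otherwise let $\beta=\min\{1/2,\sqrt{\ln q/(18\mu)}\}$, so that $\beta^2\mu\ge3$. We use the reverse Chernoff bound of Klein and Young (2015): if $\beta\le1/2$ and $\beta^2\mu\ge3$, a binomial variable with mean $\mu$ and success probability at most $1/2$ is at most $(1-\beta)\mu$ with probability at least $e^{-9\beta^2\mu}$. Here this probability is at least $q^{-1/2}$.

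Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Therefore the event $F=\{\min_aN_a>(1-\beta)\mu\}$ has probability at most $(1-q^{-1/2})^q\le e^{-\sqrt q}$. It follows that
$$\mu-E\min_aN_a\ge\beta\mu\Pr(F^c)-E\big[|N_1-\mu|1_F\big]\ge\beta\mu\big(1-e^{-\sqrt q}\big)-\sqrt\mu\,e^{-\sqrt q/2}\ge\frac{\beta\mu}2,$$
where the last step uses $\beta\mu\ge\sqrt{3\mu}$. ■

The main symbols are collected below.

| Notation | Meaning | Section |
|---|---|---|
| $\rho$ | Hilbert-Schmidt norm divided by the margin | 1 |
| $C$, $\lambda_j$, $\hat C$ | total covariance, its eigenvalues, its empirical version | 1, 3 |
| $D(C,\rho)$ | spectral complexity per task | 1 |
| $K(\rho,\varepsilon)$ | complexity per task at error level $\varepsilon$ | 1 |
| $\mathcal F_\rho$, $\mathcal F_\rho(\mathbf x)$ | function class, its values on a design | 3 |
| $R$, $G$ | unnormalized Rademacher and Gaussian averages | 3 |
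| $\phi$, $\psi$ | margin loss, its layered minorant | 3, 4 |
| $\mathcal E$, $C_J$ | minimax excess error, truncated covariance | 6 |

## References

[1] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[2] R. K. Ando and T. Zhang. A framework for learning predictive structures from multiple tasks and unlabeled data. *JMLR*, 6:1817–1853, 2005.

[3] P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33:1497–1537, 2005.

[4] J. Baxter. A model of inductive bias learning. *JAIR*, 12:149–198, 2000.

[5] T. Cai, A. Chakraborty and S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

[6] A. Grønlund, L. Kamma and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.

[7] K. Joag-Dev and F. Proschan. Negative association of random variables, with applications. *Annals of Statistics*, 11:286–295, 1983.

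[8] P. Klein and N. E. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44:1154–1172, 2015.

[9] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Annals of Probability*, 28:863–884, 2000.

[12] A. Maurer. Bounds for linear multi-task learning. *JMLR*, 7:117–139, 2006.

[13] A. Maurer. A chain rule for the expected suprema of Gaussian processes. *Theoretical Computer Science*, 650:109–122, 2016.

[14] A. Maurer and M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. *COLT*, 2013.

[15] A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 17, 2016.

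[16] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, 195–248. Springer, 1998.

[17] G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS*, 49:237–323, 2012.

[18] S. Sabato, N. Srebro and N. Tishby. Distribution-dependent sample complexity of large margin learning. *JMLR*, 14:2119–2149, 2013.

[19] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[20] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[21] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] N. Yousefi, Y. Lei, M. Kloft, M. Mollaghasemi and G. C. Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. *JMLR*, 19, 2018.
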